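# Exact Random Walks of Optimal Efficiency in the Limit of Strong Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how cheaply a Boltzmann average can be computed when energies or forces are measured with strong, independent noise and the cost is the number of measurements. For normal noise of known variance, we bound the asymptotic variance of every algorithm whose behavior varies continuously with the potential, whether reversible or not. For energy differences on a finite graph, the penalty method with a tuned proposal comes within a factor 3.02 of any such algorithm as the noise grows. The factor cannot be lowered below 3.017.

For forces on a $d$-dimensional torus, with a known bound on their size, we construct a reversible walk that uses the noise as its heat bath and has no time-step error. As the noise grows, it is optimal for all smooth observables at once among algorithms that measure at Boltzmann-distributed points. With a tuned umbrella potential it is optimal for a given observable without that restriction. Exactness and the leading cost persist for bounded noise of unknown distribution, given a bound on its covariance.

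## I. Introduction

The random walk of Metropolis *et al.* [1] samples the distribution $\pi\propto e^{-V}$, in units where $k_BT=1$, using only differences of the energy $V$. When $V$ is itself the result of a Monte Carlo calculation, these differences are uncertain. Ceperley and Dewing [2] showed that the walk can still be exact. Let $T$ be the proposal probability, and let $\delta$ be a normal estimate, with variance $\tau^2$, of

$$\Delta=V(s')-V(s)+\ln\frac{T(s,s')}{T(s',s)} .$$

Their *penalty method* accepts the move with probability

$$\min\{1,\exp(-\delta-\tau^2/2)\}. \tag{1}$$

Their aim was efficiency, and they conjectured that Eq. (1) is nearly optimal among acceptance formulas. We consider the larger question behind that conjecture: what is the least cost of *any* method that uses such measurements, and can an exact random walk achieve it?

### A. Uncertain energies

A competitor to Eq. (1) may measure sequentially, remember all its data, or abandon detailed balance. Without noise, the last option alone can reduce the relaxation time to its square root [3]. We show that under strong normal noise, on a finite graph, all these devices together gain at most a factor 3.02 over a suitably tuned penalty walk (Theorems 1 and 2).

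### B. Uncertain forces

One quantum Monte Carlo sample often yields all $d$ components of the force, whereas an acceptance test uses a single number. Langevin methods use every component and let the noise supply the thermal fluctuations [4,5]. They have a time-step error, and removing it by decreasing the step slows the convergence to $N^{-1/3}$ in the number $N$ of measurements [6].

Our main result removes this error exactly, given a bound on the force, at a relative cost that vanishes as the noise grows (Theorem 3). The resulting walk attains our lower bound with constant one. In that limit it is more than $3d$ times as efficient as the penalty method with short isotropic steps. Theorem 4 extends it to bounded noise of unknown distribution. Related work is discussed in Sec. VI.

## II. The cost of uncertainty

We consider two kinds of measurement. Each costs one unit and carries a fresh standard normal error $\xi$. All other computation is free, which is the noise-dominated limit of the cost model in Ref. [2].

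* **Energies.** The states are the vertices of a finite connected graph. Measuring the edge $e=(s,s')$ returns $V(s')-V(s)+\sigma_e\xi$.
* **Forces.** The states are the points of a flat $d$-dimensional torus, and $V$ is smooth. Measuring at $x$ returns $F(x)+\sigma\xi$, where $F=-\nabla V$ and $\xi\in\mathbb R^d$.

The noise levels are known until Sec. V. Observables $O$ and test functions $\varphi$ on the torus are smooth. Averages $\langle\cdot\rangle$, variances and covariances refer to $\pi$, and $\Phi$ is the standard normal distribution function.

A *scheme* is any randomized procedure that chooses each measurement from the earlier results and reports an estimate $\hat O_N$ after $N$ measurements. It has *variance* $v$ and *design* $w$ at $V$ if two conditions hold:

1. $\sqrt N(\hat O_N-\langle O\rangle)$ converges in law to a centered normal variable of variance $v$.
2. The empirical distribution of the measured edges or points converges weakly, in probability, to a nonrandom distribution $w$.

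Thus a standard error $\epsilon$ costs asymptotically $v/\epsilon^2$ measurements.

The scheme is *regular* at $V$ if, for every $\varphi$, it has a variance and a design at $V+\theta\varphi$ for all small $\theta$, both continuous at $\theta=0$. Some such condition is needed, since a program could have the answer for one potential stored in it.

Define, in the two cases,

$$I_w(\varphi)=\sum_{e=(s,s')}w_e\frac{(\varphi(s')-\varphi(s))^2}{\sigma_e^2},\qquad I_w(\varphi)=\frac1{\sigma^2}\int|\nabla\varphi|^2\,dw .$$

**Theorem 1.** *Every scheme that is regular at $V$ satisfies*

$$v\ \ge\ v_*(w):=\sup_\varphi\frac{\operatorname{Cov}(O,\varphi)^2}{I_w(\varphi)}\qquad(0/0:=0). \tag{2}$$

*Proof.* We adapt Bahadur's argument [7]. Fix $\varphi$. Let $P_\theta$ be the law of the experiment for $V+\theta\varphi$, and let $\psi(\theta)$ be the corresponding average of $O$, so that $\psi'(0)=-\operatorname{Cov}(O,\varphi)$. Adding an arbitrarily small normal error of order $N^{-1/2}$ to $\hat O_N$, we may assume that the variances $v_\theta$ are positive.

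Then $|P_\theta(\hat O_N\ge\psi(\theta))-\frac12|$ tends to zero for each small $\theta$, and hence in $L^1(d\theta)$. On a smaller interval, the $L^1$ convergence survives replacing $\theta$ by $\theta_N=\theta+N^{-1/2}$. Along a subsequence it therefore holds at $\theta_N$ for almost every $\theta$.

Fix such a $\theta$. Let $A_N$ be the event $\hat O_N\ge\psi(\theta_N)$ if $\psi'(\theta)\ge0$, and its complement otherwise. Along the subsequence,

$$P_{\theta_N}(A_N)\to\tfrac12,\qquad P_\theta(A_N)\to\Phi\big(-|\psi'(\theta)|/\sqrt{v_\theta}\big).$$

Under $P_\theta$, the log likelihood ratio is

$$\Lambda_N=N^{-1/2}\sum_{j\le N}a_j\cdot\xi_j-\frac1{2N}\sum_{j\le N}|a_j|^2 .$$

Here $a_j$ is the derivative in $\theta$ of the mean of measurement $j$, divided by its noise level. It is bounded and is determined before $\xi_j$ is drawn. Moreover $N^{-1}\sum|a_j|^2\to I:=I_{w_\theta}(\varphi)$ in probability. By the martingale central limit theorem, $\Lambda_N$ tends to a normal variable of mean $-I/2$ and variance $I$. Hence

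$$P_{\theta_N}(A_N)-e^{I/2}P_\theta(A_N)\le1-E_\theta\min(e^{\Lambda_N},e^{I/2})\to\tfrac12-e^{I/2}\Phi(-\sqrt I).$$

Comparing limits gives $\psi'(\theta)^2\le v_\theta I$ for almost every small $\theta$. Continuity gives the same inequality at $\theta=0$. ∎

## III. Optimality of the penalty method

A *penalty walk* averages a fixed number $n_e$ of measurements when it proposes the edge $e$. It applies Eq. (1) with $\tau_e^2=\sigma_e^2/n_e$ and reports time averages. A proposal to stay in place costs nothing.

At $\Delta=0$ the mean acceptance is $A(\tau)=2\Phi(-\tau/2)$. Put

$$K=\frac4{\max_\tau\tau^2A(\tau)}=3.017\ldots$$

The maximum is at $\tau_*=2.38\ldots$. The same function occurs in the optimal scaling of noiseless walks [8].

**Theorem 2.** *Consider energy measurements, and let $\sigma=\min_e\sigma_e$.*

*(a) Given $V$ and a design $w$, there is a penalty walk, exact for every potential, whose variance at $V$ satisfies*

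$$v_{\rm pen}\le3.02\,(1+6/\sigma^2)\,v_*(w) \tag{3}$$

*for all observables. It is therefore within this factor of every regular scheme with design $w$.*

*(b) Suppose that all $\sigma_e=\sigma$ and $w_e=(\pi(s)+\pi(s'))T(s,s')$, where $T$ is a symmetric irreducible proposal without holding. Then a penalty walk with this same $T$ satisfies Eq. (3) with an extra factor $(1+e^D)/2$, where $D$ is the largest energy difference across an edge.*

*(c) Part (a) is false if 3.02 is replaced by any number below $K$.*

The proposal in (a) depends on $V$ and $w$. Part (b) needs no such tuning. It applies, for example, to a lifted walk that proposes edges with the same long-run frequencies as the ordinary walk and measures each equally often.

*Proof.* Write $\alpha=\pi(s)T(s,s')$ and $\alpha'=\pi(s')T(s',s)$. The equilibrium flow across $e$ in either direction is

$$c_e=E\min\big(\alpha,\ \alpha'e^{-\tau_e\xi-\tau_e^2/2}\big).$$

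This is symmetric, concave and nondecreasing in $(\alpha,\alpha')$, so

$$\min(\alpha,\alpha')A(\tau_e)\le c_e\le\tfrac12(\alpha+\alpha')A(\tau_e). \tag{4}$$

Let $\mathcal E(\varphi)=\sum_ec_e(\varphi(s')-\varphi(s))^2$, and let $\bar n=\sum_e(\alpha+\alpha')n_e$ be the mean cost of a step. The standard variance formula for reversible chains gives

$$v_{\rm pen}=\bar n\left[2\sup_\varphi\frac{\operatorname{Cov}(O,\varphi)^2}{\mathcal E(\varphi)}-\operatorname{Var}O\right]. \tag{5}$$

For (a), choose a strictly positive design $w'\ge(K/3.02)w$. Take $n_e=\lceil\sigma_e^2/\tau_*^2\rceil$ and $T(s,s')=\lambda w'_e/(\sigma_e^2\pi(s))$, with $\lambda$ small enough that the rows sum to at most one. Then

$$\mathcal E\ge\lambda A(\tau_*)I_{w'},\qquad\bar n\le2\lambda(\tau_*^{-2}+\sigma^{-2}).$$

Equation (5) gives $v_{\rm pen}\le K(1+\tau_*^2/\sigma^2)v_*(w')$, which implies Eq. (3).

For (b), use the same $n_e$. Equation (4) gives $\mathcal E\ge A(\tau_*)\sigma^2I_w/(1+e^D)$, while $\bar n\le1+\sigma^2/\tau_*^2$. Substitute these in Eq. (5).

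For (c), take the path $\{1,\dots,L\}$ with $V=0$, $O(s)=s$ and $\sigma_e=\sigma$. For any penalty walk, Eq. (4) gives both $\mathcal E(O)\le\frac12$ and $\mathcal E(O)\le2\bar n/(K\sigma^2)$. Taking $\varphi=O$ in Eq. (5),

$$v_{\rm pen}\ge K\sigma^2(\operatorname{Var}O)^2\left(1-\frac1{4\operatorname{Var}O}\right).$$

Now put $J_j=\operatorname{Cov}(O,1_{s>j})$, so that $J_j>0$ and $\sum_jJ_j=\operatorname{Var}O$. Measure edge $j$ a fraction $w_j=J_j/\operatorname{Var}O$ of the time, and compute the Boltzmann average from the estimated energies. This scheme is regular, and linearization gives its variance as $\sigma^2\sum_jJ_j^2/w_j=\sigma^2(\operatorname{Var}O)^2$. By Theorem 1 this is at least $v_*(w)$. Let $L$ and $\sigma$ tend to infinity. ∎

## IV. Detailed balance with uncertain forces

The Langevin process

$$dX_t=b(X_t)\,dt+dW_t,\qquad b=F/2, \tag{6}$$

satisfies detailed balance for $\pi$. If $Y$ is a force measurement at $x$, the move

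$$x\to x+2Y/\sigma^2 \tag{7}$$

is an Euler step for Eq. (6) with time step $h=4/\sigma^2$. The measurement supplies all of its randomness. We will take $n$ such steps and occasionally replace the endpoint, so that its law is exactly that of Eq. (6).

Put

$$\|O\|_*^2=\sup_\varphi\frac{\operatorname{Cov}(O,\varphi)^2}{\langle|\nabla\varphi|^2\rangle},$$

so that $v_*(\pi)=\sigma^2\|O\|_*^2$. In this section $C$ and $c$ denote positive absolute constants.

**Theorem 3.** *Suppose $|F|\le B$, with $B$ known. Let $1\le n\le c\sigma^2/(dB^2)$ and $H=4n/\sigma^2$. From any starting point, one can draw an exact sample of $X_H$ using on average at most*

$$n+Cd\sigma/B$$

*measurements. Repeating this step gives a walk that satisfies detailed balance exactly, and whose time averages have variance*

$$v\le\left(1+\frac{Cd\sigma}{Bn}\right)\left(\sigma^2\|O\|_*^2+n\operatorname{Var}O\right). \tag{8}$$

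*For fixed $d$, $B$, $V$ and $O$, the choice $n=\lceil\sigma^{3/2}\rceil$ gives $v\le\sigma^2\|O\|_*^2+O(\sigma^{3/2})$ as $\sigma\to\infty$.*

The algorithm knows nothing about $V$ except $B$. We work with the periodic extension of $F$ to $\mathbb R^d$.

### A. Removing a small error exactly

We use two published results about a coin whose probability $q$ of heads is unknown.

**Linear factory** (Huber [9]). If $C_0>1$ and $C_0q\le1-\epsilon$, with $C_0$ and $\epsilon>0$ known, a coin of probability $C_0q$ can be simulated with at most $9.5\,C_0/\epsilon$ tosses on average.

Consequently, a random variable in $[-1,1]$ with mean $\mu\ge\epsilon$ yields a coin of probability $\mu$ from at most $19/\epsilon$ copies on average. To see this, form a coin of probability $(1-\mu)/2$, double it, and take the complement.

**Analytic factory** (Nacu and Peres [10]). If $\phi$ is real analytic on a closed interval in $(0,1)$ and takes values in $(0,1)$, a coin of probability $\phi(q)$ can be simulated for $q$ in that interval. The number of tosses has exponential tails.

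The mean number of tosses is then uniformly bounded. Indeed, likelihood ratios extend an exponential tail bound to a neighborhood of each $q$, and the interval is compact.

The next lemma combines the linear factory with the acceptance-complement idea of Ref. [11].

**Lemma 1.** *Let $f$ and $g$ be probability densities. Let $G$, $M$ and $\ell$ be known positive functions, with $g\ge\ell$. Suppose that at each $y$ we can generate independent unbiased estimates of $g(y)$ and of $g(y)-f(y)$, bounded in modulus by $G(y)$ and $M(y)$ respectively. Put $\chi=\min(1,2M/\ell)$. Then one sample from $f$ can be turned into an exact sample from $g$ using on average at most*

$$152\int\chi\,G^2/\ell\ dy \tag{9}$$

*pairs of estimates, provided this integral is finite.*

*Proof.* Define

$$g_1=g-(1-\chi)f=\chi g+(1-\chi)(g-f).$$

Where $\chi<1$ we have $M=\chi\ell/2$. Hence $g_1\ge\chi\ell/2$ everywhere, and $g_1$ has an unbiased estimate bounded by $2\chi G$.

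Keep the sample $y$ from $f$ with probability $1-\chi(y)$. Otherwise, which happens with probability $\int g_1$, draw from the density proportional to $g_1$. The result has density $g$.

For the second draw, propose $y$ with density proportional to $\chi G$, and accept with probability $g_1/(2\chi G)$. This probability is at least $\ell/(4G)$, so the linear factory simulates it with at most $76G/\ell$ pairs on average. The mean number of proposals in a second draw is $2\int\chi G/\int g_1$. Wald's identity, multiplied by the probability $\int g_1$ that the draw is needed, gives Eq. (9). ∎

It is not enough that $g-f$ be small. It must have an unbiased estimate that is small however noisy the measurements are. We now construct one.

### B. Estimating the time-step error

A *probe* at the point $z$ in the unit direction $e$ is a random variable with values $\pm B$ and mean $e\cdot b(z)$. To produce one, put $\mu=e\cdot F(z)/B\in[-1,1]$. Average $\lceil\sigma^2/B^2\rceil$ values of $e\cdot Y/B$, and add normal noise to bring the variance to one. The sign of the result is a coin of probability $\Phi(\mu)$. The analytic factory converts it to probability $\frac12+\mu/4$, as required. Since $\sigma\ge B$ in Theorem 3, a probe costs at most $C\sigma^2/B^2$ measurements on average.

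Write $Z\prec M$ when probes give an unbiased estimate of $Z$ with modulus at most $M$. Bounds add under sums, and they multiply under products of independent estimates. An integral is estimated by sampling its variable with density proportional to the bound. Also,

$$Z\prec M\quad\Longrightarrow\quad e^Z-1-Z\prec M^2e^{2M}. \tag{10}$$

For this, choose $j\ge2$ with probability $2^{1-j}$, and multiply $j$ independent estimates of $Z$ by $2^{j-1}/j!$. This uses three estimates on average.

Let $p_t$ be the centered normal density with covariance $t$ times the identity. Put $q_t=p_{t/(1-1/(20d))}$. With $\rho=|r|/\sqrt{dt}$,

$$\tfrac12e^{\rho^2/40}\le q_t(r)/p_t(r)\le e^{\rho^2/40}. \tag{11}$$

Thus $q_t$ absorbs powers of $\rho$ with constants independent of $d$.

**Lemma 2.** *Put $a=B\sqrt d$. Take any $h>0$ and $H=nh$ with $a\sqrt H\le c$. Let $g$ be the density of $X_H$ started at $x$. Let $f$ be the density after $n$ Euler steps $z\to z+hb(z)+\sqrt h\,\xi$ from $x$. Then, with $r=y-x$,*

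$$g(y)\prec Cq_H(r),\qquad g(y)-f(y)\prec Ca\sqrt{dh}\;q_H(r), \tag{12}$$

*and each estimate uses at most $C$ probes on average. Moreover,*

$$g(y)\ge p_H(r)\exp\big(-2-|r|/\sqrt{dH}\big). \tag{13}$$

*Proof.* **Expansions.** For $r=z'-z$, define the kernels

$$P_t(z,z')=p_t(r),\qquad S_t(z,z')=\frac{b(z)\cdot r}{t}\,p_t(r),\qquad R_t(z,z')=\frac{p_t(r-hb(z))-p_t(r)}h .$$

One probe and Eq. (11) give

$$S_t\prec Ca\,t^{-1/2}q_t. \tag{14}$$

By Itô's formula, the law of $X_t$ obeys $g_t=\delta_xP_t+\int_0^tg_{t-u}S_u\,du$. Iteration gives

$$g=\delta_xP_H+\sum_{k\ge1}\int\delta_xP_{u_0}S_{u_1}\cdots S_{u_k}\,du_1\cdots du_k. \tag{15}$$

The integral is over $u_i>0$ with $u_0=H-\sum_{i\ge1}u_i>0$. By Eq. (14), the remainder after $k$ iterations has total variation at most $(2Ca\sqrt H)^k$, which tends to zero. We use the series as the pointwise version of $g$.

The Euler laws obey $f_j=\delta_xP_{jh}+h\sum_{i=1}^jf_{j-i}R_{ih}$, by telescoping. For $i\ge1$, let $\bar u_i$ be $u_i$ rounded up to a multiple of $h$, and put $\bar u_0=H-\sum_{i\ge1}\bar u_i$. Iteration gives

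$$f=\delta_xP_H+\sum_{k\ge1}\int\delta_xP_{\bar u_0}R_{\bar u_1}\cdots R_{\bar u_k}\,du_1\cdots du_k \tag{16}$$

over the same domains. The integrand is zero if $\bar u_0<0$, and $P_0$ is the identity.

**Single factors.** We have $hR_t=p_t(e^Z-1)$, where

$$Z=h\,b\cdot r/t-h^2|b|^2/(2t).$$

Two probes along a random coordinate give $|b|^2\prec a^2$. Hence $Z\prec\lambda\rho+\lambda^2/2$, where $\lambda=ha/\sqrt t$. For $h\le t\le H$ we have $\lambda\le1$ and $a\sqrt t\le1$, so Eq. (10) gives

$$R_t-S_t\prec C\,\frac a{\sqrt t}\,\frac ht\,(1+\rho)^2e^{2\rho}p_t. \tag{17}$$

In particular, for every $0<u\le H$,

$$R_{\bar u}\prec Ca\,u^{-1/2}q_{\bar u}. \tag{18}$$

Now suppose $|t-u|\le u/(100d)$. Then $p_t\le2e^{\rho^2/200}p_u$, with $\rho=|r|/\sqrt{du}$. Differentiating in time and using Eq. (11), we obtain

$$|p_t-p_u|\le C\frac{d|t-u|}u\,q_u,\qquad|\nabla p_t-\nabla p_u|\le C\sqrt{\frac du}\,\frac{d|t-u|}u\,q_u. \tag{19}$$

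The difference $S_{\bar u}-S_u$ is the scalar product of $b(z)$ with a known vector, so a single probe estimates it. Equations (17) and (19) therefore give

$$R_{\bar u}-S_u\prec C\,\frac a{\sqrt u}\,\frac{dh}u\,q_u\qquad(100dh\le u\le H). \tag{20}$$

**Products.** Fix $k$ and put $\delta=100dkh$. If all of $u_0,\dots,u_k$ are at least $\delta$, change the factors of Eq. (15) into those of Eq. (16) one at a time. Equations (14) and (20) control the last $k$ factors. Equation (19) controls the first, since $|\bar u_0-u_0|\le kh$.

If some $u_i<\delta$, estimate the two integrands separately, using Eqs. (14) and (18).

In either case the times in each product add up to $H$, so the functions $q$ convolve to $q_H$. The difference of the two integrands is thus

$$\prec\ (Ca)^k\,q_H\prod_{i=1}^ku_i^{-1/2}\ \sum_{i=0}^k\min(1,\delta/u_i).$$

Each of the $k+1$ terms has time integral at most $4\sqrt\delta\,(2\sqrt H)^{k-1}$. For $i\ge1$, this follows from $\int_0^\infty u^{-1/2}\min(1,\delta/u)\,du=4\sqrt\delta$. For $i=0$, bound the minimum by $\sqrt{\delta/u_0}$ and integrate $u_k$ first, using $\int_0^t[u(t-u)]^{-1/2}du<4$.

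If $c$ is small enough, the $k$th term of $g-f$ is therefore $\prec C2^{-k}a\sqrt{dh}\,q_H$. Its estimate uses at most $Ck^2$ probes on average. Choosing $k$ with probability $2^{-k}$ proves the second part of Eq. (12). The first part follows in the same way from Eqs. (14) and (15).

**Lower bound.** Let $Z_0,\dots,Z_n$ be a Brownian bridge from $x$ to $y$, observed at the times $jh$. Then

$$\frac{f(y)}{p_H(y-x)}=E\exp\sum_{j<n}\left[b(Z_j)\cdot(Z_{j+1}-Z_j)-\frac h2|b(Z_j)|^2\right].$$

The conditional mean of the $j$th increment is $h(y-Z_j)/(H-jh)$. Its expected length is at most $h|y-x|/H+h\sqrt{d/(H-jh)}$. The mean of the exponent is therefore at least

$$-\tfrac B2\big(|y-x|+2\sqrt{dH}\big)-B^2H/8 .$$

Jensen's inequality gives Eq. (13) for $f$. This holds for every $h$ dividing $H$, and $f\to g$ as $h\to0$ by Eq. (12). Hence it holds for $g$. ∎

*Proof of Theorem 3.* Take $n$ steps of Eq. (7). Apply Lemma 1 with $G$, $M$ and $\ell$ from Lemma 2, noting that $a\sqrt{dh}=2Bd/\sigma$. Since $\chi\le2M/\ell$, Eq. (11) bounds the mean number of probes by

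$$C\frac{Bd}\sigma\int p_H(r)\,e^{3\rho^2/40+2\rho}\,dr\le C\frac{Bd}\sigma .$$

The last step uses $\int p_He^{\rho^2/4}dr=(1-1/(2d))^{-d/2}\le\sqrt2$. Each probe costs $C\sigma^2/B^2$ on average, which gives the stated cost.

The walk is the process (6) observed at intervals $H$. It is reversible and uniformly ergodic on the torus. Let $\nu$ be the spectral measure of $O-\langle O\rangle$ for minus the generator of Eq. (6). The Dirichlet form is $\frac12\langle|\nabla\varphi|^2\rangle$, so $\int\lambda^{-1}d\nu=2\|O\|_*^2$. The asymptotic variance per step is

$$\int\coth(\lambda H/2)\,d\nu\le\int\left(\frac2{\lambda H}+1\right)d\nu=\frac{\sigma^2}n\|O\|_*^2+\operatorname{Var}O .$$

By the ergodic theorem for the costs and the functional central limit theorem, $v$ is the variance per step times the mean cost of a step. This proves Eq. (8). ∎

### C. Optimality

Let $W(O)=\sup\{\operatorname{Cov}(O,\varphi):|\nabla\varphi|\le1\}$.

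**Corollary.** *Fix $V$ and $O$, and let $\sigma\to\infty$.*

*(a) Any family of regular schemes whose designs converge weakly to $\pi$ has $\liminf v/\sigma^2\ge\|O\|_*^2$. The walk of Theorem 3 matches this bound for all $O$ and all $V$ with $|\nabla V|\le B$.*

*(b) Every regular scheme, with any design, has $v\ge\sigma^2W(O)^2$. For each $\epsilon>0$ there is a smooth umbrella potential $U$, depending on $V$ and $O$, such that the walk for $V+U$, reweighted by $e^U$, has $\limsup v/\sigma^2\le W(O)^2+\epsilon$.*

Thus momentum and irreversible drifts give no gain at leading order when the forces are measured at equilibrium positions.

*Proof.* The lower bounds follow from Theorem 1, one test function at a time. The upper bound in (a) is Theorem 3.

For (b), we use the duality between the Kantorovich and Beckmann problems [12]. It states that $W(O)$ is the infimum of $\int|J|\,dx$ over vector fields with $-\operatorname{div}J=\pi\,(O-\langle O\rangle)$. Smooth fields suffice: mollify $J$ and correct its divergence by solving a Poisson equation.

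Take a nearly optimal smooth $J$ and a density $w\propto(|J|^2+\eta^2)^{1/2}$. Choose $U$ so that $w\propto e^{-V-U}$. The reweighted average linearizes to the average under $w$ of $\tilde O=(\pi/w)(O-\langle O\rangle)$. For every $\varphi$,

$$\operatorname{Cov}_w(\tilde O,\varphi)^2=\Big(\int J\cdot\nabla\varphi\,dx\Big)^2\le\int\frac{|J|^2}w\,dx\int|\nabla\varphi|^2\,w\,dx .$$

As $\eta\to0$, the first factor on the right tends to $(\int|J|)^2$. Apply Theorem 3 to $V+U$, adding the known force $-\nabla U$ to each measurement and enlarging $B$ accordingly. ∎

## V. Unknown variance and non-normal noise

Suppose now that a measurement at $x$ returns an independent vector $Y$ with

$$EY=F(x),\qquad\operatorname{Cov}Y\le\sigma^2\mathbb 1,\qquad|Y|\le\kappa\sigma . \tag{21}$$

The bounds $\sigma$, $\kappa$ and $B$ are known. The distribution, including its actual covariance, is unknown and may depend measurably on $x$.

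**Theorem 4.** *Fix $d$, $B$ and $\kappa$. Under Eq. (21), for all large $\sigma$, there is a walk that satisfies detailed balance exactly and has $v\le\sigma^2(\|O\|_*^2+o(1))$ as $\sigma\to\infty$.*

*Proof.* Fix $0<\epsilon<1$ and $\sigma_0\ge B$, and put $m=\lfloor\sigma^2/\sigma_0^2\rfloor$. We will produce an exactly normal vector with mean $F(x)$ and covariance $(1+\epsilon)(\sigma^2/m)\mathbb 1$, using $m+o(m)$ measurements on average, uniformly in $x$. The theorem then follows from Theorem 3 by letting $\sigma\to\infty$ and afterwards $\sigma_0\to\infty$ and $\epsilon\to0$. Below, constants may depend on $d,B,\kappa,\epsilon,\sigma_0$.

**Probes.** Put $\beta=B/(\kappa\sigma)$ and $\mu=e\cdot F/B$. The variable $(e\cdot Y/(\kappa\sigma)+2\beta)/(1+2\beta)$ lies in $[-1,1]$ and has mean $(\mu+2)\beta/(1+2\beta)$. The linear factory gives a coin of this probability from $O(1/\beta)$ measurements. A second application, using $O(1/\beta)$ such coins, gives probability $\frac12+\mu/4$. A probe therefore costs $O(m)$.

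**An approximate sample.** Write $\zeta=Y/\sigma$, $\nu=\sqrt m\,E\zeta$ and $\Sigma=E\zeta\zeta^T$. Then $|\nu|\le1$ and $\Sigma\le(1+1/m)\mathbb 1$.

Let $Q$ be the average of $\zeta\zeta^T$ over $\lceil\sqrt m\rceil$ measurements. Replace it by zero unless $Q\le(1+\epsilon/2)\mathbb 1$. From $m$ further measurements form $m^{-1/2}\sum\zeta_i$, and add a centered normal vector of covariance $(1+\epsilon)\mathbb 1-Q$. Call the resulting density $f$. The target is $g(y)=p_{1+\epsilon}(y-\nu)$.

**Estimating the error.** For $k\in\mathbb R^d$ put

$$\eta=\frac{k\cdot Qk}{2m},\qquad\psi=Ee^{ik\cdot\zeta/\sqrt m},\qquad\alpha=e^\eta\psi,\qquad\omega=e^{ik\cdot\nu/m}.$$

Fourier inversion gives

$$f(y)-g(y)=\int\frac{dk}{(2\pi)^d}\,e^{-ik\cdot y-(1+\epsilon)|k|^2/2}\,E_Q\sum_{j=0}^{m-1}\alpha^j\omega^{m-1-j}(\alpha-\omega). \tag{22}$$

Decompose the last factor as

$$\alpha-\omega=\frac{k\cdot(Q-\Sigma)k}{2m}+\left[\psi-1-\frac{ik\cdot\nu}m+\frac{k\cdot\Sigma k}{2m}\right]+\big[\psi(e^\eta-1)-\eta\big]-\left[\omega-1-\frac{ik\cdot\nu}m\right].$$

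Each bracket has an unbiased estimate bounded by $Cm^{-3/2}e^{\eta+C|k|}$. The first two need one measurement and Taylor's theorem, and the third follows from Eq. (10).

Estimate $\Sigma$ by an independent, unclipped average $Q'$ of $\lceil\sqrt m\rceil$ terms. Estimate $\alpha^j$ from $j$ measurements, with modulus $e^{j\eta}$. Estimate $\omega^{m-1-j}$ by Eq. (10), with bound $Ce^{C|k|}$.

Since $m\eta-(1+\epsilon)|k|^2/2\le-\epsilon|k|^2/4$, we may sample $j$ uniformly and $k$ with density proportional to $e^{-\epsilon|k|^2/8}$. Taking the real part, we obtain an unbiased estimate $Z$ of Eq. (22), at mean cost $O(m)$, with

$$|Z|\le\bar Z:=C\big(m^{-1/2}+\|Q-Q'\|\big)\le C_1 .$$

The variance of a sample mean, together with Chebyshev's inequality for the clipping, gives $E\bar Z\le Cm^{-1/4}$.

**Making the estimate uniformly small.** Draw $Q$ and $Q'$, and report tails with probability $1-\bar Z/C_1$. Otherwise compute $Z$, and report heads with probability $Z_+/\bar Z$. This coin has probability $EZ_+/C_1=O(m^{-1/4})$ and costs $O(m^{3/4})$ on average.

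The linear factory multiplies its probability by $cm^{1/4}$, with $c$ small enough to keep the result below $\frac12$, at total cost $O(m)$. Do the same for the negative part $Z_-$, subtract, and rescale. The result is an unbiased estimate of $f(y)-g(y)$ bounded by $M=Cm^{-1/4}$.

**Correction.** Equation (10) gives $g\prec G=Ce^{C|y|}p_{1+\epsilon}$. Also $g\ge\ell=e^{-1-|y|}p_{1+\epsilon}$. The function $G^2/\ell$ is integrable and $\chi\to0$ pointwise, so Eq. (9) tends to zero by dominated convergence. Lemma 1 thus produces an exact sample of $g$ at extra cost $o(m)$. Multiplying it by $\sigma/\sqrt m$ gives the required vector. ∎

## VI. Comparison with other methods

### A. Methods that use one number per measurement

Suppose the energy difference across a step of length $\eta$ is measured with standard deviation $\sigma\eta$, as a force measurement provides for short steps. For a penalty walk with isotropic steps and $\eta\to0$, Eq. (4) gives

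$$\mathcal E(\varphi)\le A(\tau)\,\eta^2\,\frac{\langle|\nabla\varphi|^2\rangle+o(1)}{2d},\qquad\bar n=\frac{\sigma^2\eta^2}{\tau^2}.$$

Equation (5) then gives $\liminf v_{\rm pen}\ge Kd\,\sigma^2\|O\|_*^2$. This is more than $3d$ times the leading variance in Theorem 3.

Zig-zag samplers can be exact with bounded noisy forces [13]. However, consider any regular scheme that keeps one uniformly chosen component of each measurement, at Boltzmann-distributed positions. Its information is $I_\pi/d$, and the proof of Theorem 1 shows that it loses at least a factor $d$.

### B. Earlier optimality results

Ball, Branke and Meisel [14] optimized sequential acceptance rules for normal noise within the class that obeys detailed balance. References [15] give worst-case bounds on the number of stochastic queries needed to produce an approximate sample. Our results concern each potential and observable separately and determine the leading constant.

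The method behind Theorem 1 is classical [7]. The efficiency of time averages for an observed diffusion [16] and fluctuation-response inequalities [17] are close relatives. The new step is to match this bound with an exact walk built from finitely many noisy measurements.

### C. Exact simulation of diffusions

Exact simulation with a known drift was developed by Beskos and Roberts, and by Blanchet and Zhang, who also combine density estimates with coin factories [18]. Expansions such as Eq. (15) underlie the unbiased estimators of Ref. [19], and the order $\sqrt h$ of the Euler error for bounded drift is known [20]. Theorem 3 requires in addition an estimate of that error which stays uniformly small under noise. This is what allows almost all measurements to be spent on the plain steps of Eq. (7).

## VII. Conclusion

Under strong normal noise, the cost of a Boltzmann average is set by the information in the measurements. With energy differences on a finite graph, a tuned penalty walk is within a factor 3.02 of that limit. With bounded forces on a torus, an exact reversible walk reaches it, so exactness costs nothing at leading order.

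These results count only measurements and assume that they are independent. The force algorithm needs a known bound $B$, and our estimate makes its correction cheap only when $\sigma\gg d^2B$. We have not optimized the constants or tested the algorithm numerically. For non-normal noise, Theorem 4 attains the cost of normal noise with the stated covariance bound, and we do not claim that this is optimal for each distribution.
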